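# Exact Thresholds for Every Ground Truth in Overparameterized Nonconvex Low-Rank Matrix Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonconvex recovery of an $n\times n$ positive semidefinite matrix of rank $r^*$, with search rank $r$, is known to have no spurious local minima when the restricted isometry (RIP) constant satisfies $\delta<1/(1+\sqrt{r^*/r})$. This is sharp for the worst ground truth in large dimension. We determine the exact threshold for every individual ground truth and all $r^*\le r<n$. It is the root of an explicit function of the eigenvalues. For $r>r^*$, it strictly exceeds the known threshold unless all nonzero eigenvalues are equal and $n\ge r+r^*$. For a large restricted condition number $\kappa$, the required search rank falls from order $\kappa^2r^*$ to order $r^*+\kappa^2\rho$, where the effective rank $\rho$ is bounded for geometrically decaying spectra. At the threshold itself, spurious second-order points can exist but spurious local minima cannot. The guarantee extends to noisy measurements and to nonquadratic losses.

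## 1 Introduction

Let $M^*\succeq0$ be an unknown $n\times n$ matrix of rank $r^*$, observed through $b=\mathcal A(M^*)$ for a linear map $\mathcal A:\mathbb R^{n\times n}\to\mathbb R^m$. The Burer–Monteiro approach [3] picks a search rank $r\ge r^*$ and applies local optimization to

$$\min_{X\in\mathbb R^{n\times r}} f_{\mathcal A}(X),\qquad f_{\mathcal A}(X)=\|\mathcal A(XX^T)-b\|^2. \tag{P}$$

Call $X$ a *second-order point* if $\nabla f_{\mathcal A}(X)=0$ and $\nabla^2f_{\mathcal A}(X)\succeq0$, and call it *spurious* if $XX^T\ne M^*$. Every local minimum is a second-order point. The standard hypothesis for excluding spurious ones is the following [12].

**Definition 1.1** (Restricted isometry property). For $0\le\delta<1$, the map $\mathcal A$ satisfies $(\delta,p)$-RIP if, for some $\nu>0$,

$$(1-\delta)\|D\|_F^2\le\nu^{-1}\|\mathcal A(D)\|^2\le(1+\delta)\|D\|_F^2\qquad\text{whenever }\operatorname{rank}D\le p.$$

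Under $(\delta,r+r^*)$-RIP, R. Y. Zhang [14, Theorem 1.2] proved that there are no spurious second-order points if $\delta<1/(1+\sqrt{r^*/r})$. He also gave counterexamples for $\delta\ge1/(1+1/\sqrt{r-r^*+1})$. Later counterexamples showed that the first bound is sharp [16, 10]. These have a ground truth with $r^*$ equal eigenvalues, in dimension at least $r+r^*$.

This leaves open how much isometry any other ground truth needs. We answer that question exactly. The cost of ill-conditioned measurements turns out to depend on how many eigenvalues of $M^*$ lie at a common scale, and this number can be far below the rank.

### 1.1 Main Results

Throughout, $1\le r^*\le r<n$, and $\lambda_1\ge\dots\ge\lambda_{r^*}>0$ are the nonzero eigenvalues of $M^*$. Write $x_+=\max\{x,0\}$. Call $T\subseteq\{1,\dots,r^*\}$ *admissible* if $1\le|T|\le n-r$. Let $T^c=\{1,\dots,r^*\}\setminus T$ and $q_T=r-r^*+|T|$. For $s\ge0$, define

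$$\Gamma_\delta(s,T)=\sum_{i\in T}\Big[\delta^2\lambda_i^2-\big(\lambda_i-(1+\delta)s\big)_+^2\Big]-(1-\delta^2)\Big[q_Ts^2+\sum_{i\in T^c}(s-\lambda_i)_+^2\Big]. \tag{1.1}$$

Let $\Gamma(\delta)$ be the maximum of (1.1) over $s\ge0$ and admissible $T$. By Lemma 4.1, $\Gamma$ is strictly increasing and has a unique zero in $(0,1)$. We denote this zero by $\delta^*=\delta^*(M^*,r)$.

**Theorem 1.2** (Exact threshold). *Fix any $M^*\succeq0$ of rank $r^*$, and let $b=\mathcal A(M^*)$.*

- *If $\delta<\delta^*$, then for every $\mathcal A$ satisfying $(\delta,r+r^*)$-RIP,*
$$\nabla f_{\mathcal A}(X)=0,\quad\nabla^2f_{\mathcal A}(X)\succeq0\quad\iff\quad XX^T=M^*.$$
- *If $\delta=\delta^*$, then no $\mathcal A$ satisfying $(\delta,r+r^*)$-RIP has a spurious local minimum, but some $\mathcal A$ satisfying $(\delta,n)$-RIP has a spurious second-order point.*
- *If $\delta>\delta^*$, then some $\mathcal A$ satisfying $(\delta,n)$-RIP has a spurious local minimum.*

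To compare this with earlier thresholds, define

$$\bar\delta(k)=\frac1{1+\sqrt{k/(r-r^*+k)}},\qquad \rho=\max_{\emptyset\ne T\subseteq\{1,\dots,r^*\}}\frac{\big(\sum_{i\in T}\lambda_i\big)^2}{\sum_{i\in T}\lambda_i^2}.$$

The sufficient and necessary bounds of [14] are $\bar\delta(r^*)$ and $\bar\delta(1)$. The *effective rank* $\rho$ lies in $[1,r^*]$, and it equals $r^*$ only when all the $\lambda_i$ are equal.

**Corollary 1.3** (Effective rank and dimension).

1. *Every $M^*$ satisfies $\bar\delta(\min\{\rho,n-r\})\le\delta^*\le\bar\delta(1)$.*
2. *The minimum of $\delta^*$ over ground truths of rank $r^*$ is $\bar\delta(\min\{r^*,n-r\})$. It is attained when all the $\lambda_i$ are equal.*
3. *Let $q=r-r^*+1$. If $\lambda_i/\lambda_{i+1}\ge\sqrt{q(1+2\sqrt q)}$ for all $i<r^*$, then $\delta^*=\bar\delta(1)$.*

For $r=r^*$, every ground truth has threshold $1/2$. For $r>r^*$, the function $\bar\delta$ is strictly decreasing, so

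$$\delta^*>\frac1{1+\sqrt{r^*/r}}\qquad\text{unless }\lambda_1=\lambda_{r^*}\text{ and }n\ge r+r^*.$$

Part 2 closes the gap in [14] for every triple $(n,r,r^*)$. The necessary bound there is the exact answer at $n=r+1$, and the sufficient bound is the exact answer for $n\ge r+r^*$.

The theorem can also be solved for the search rank. Put

$$\kappa=\frac{1+\delta}{1-\delta},\quad K=\frac{(\kappa-1)^2}4,\quad g(x)=\frac{\delta^2x^2-(x-1-\delta)_+^2}{1-\delta^2},\quad h(x)=1-(1-x)_+^2.$$

The known guarantee requires $r>Kr^*$. Corollary 1.3 requires only $r>r^*+(K-1)\rho$, which is optimal up to an absolute constant.

**Corollary 1.4** (Critical search rank). *Let $\delta\ge1/2$, and define*

$$R_\delta=\max_{t>0}\sum_{i=1}^{r^*}\max\{g(t\lambda_i),h(t\lambda_i)\}.$$

*If $n\ge r+r^*$, then $\delta<\delta^*(M^*,r)$ if and only if $r>R_\delta$. Moreover,*

$$\tfrac18\big[r^*+(K-1)\rho\big]\le R_\delta\le r^*+(K-1)\rho,\qquad \lim_{\delta\to1}R_\delta/K=\rho.$$

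For example, suppose that $\lambda_{i+1}\le\lambda_i/2$. Then $\sum_{j>i}\lambda_j\le\lambda_i$, and expanding the square gives $\rho\le3$. With $r^*=10$ and $\delta=0.9$, the requirement $r>810$ improves to $r>250$. With $r=2r^*$, the known threshold is $2-\sqrt2\approx0.586$ for all $r^*$, whereas $\delta^*\to1$ as $r^*\to\infty$.

The proof also covers nonquadratic losses whose gradient at the solution is nonzero. Fix $S\succeq0$ with $SM^*=0$. Let $\mathcal F(\delta,S)$ consist of the $C^2$ functions $\phi$ on symmetric matrices with $\nabla\phi(M^*)=S$ and

$$(1-\delta)\|D\|_F^2\le\nabla^2\phi(M)[D,D]\le(1+\delta)\|D\|_F^2$$

for all $M\succeq0$ and symmetric $D$, both of rank at most $r+r^*$. Let $\sigma_1\le\dots\le\sigma_{n-r^*}$ be the eigenvalues of $S$ on $\ker M^*$. Set

$$\Gamma^S_\delta(s,T)=\Gamma_\delta(s,T)-\sum_{j=1}^{q_T}(2s\sigma_j+\sigma_j^2),$$

and let $\Gamma^S(\delta)\le\Gamma(\delta)$ be its maximum over $s\ge0$ and admissible $T$.

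**Theorem 1.5** (General losses). *The function $X\mapsto\phi(XX^T)$ is free of spurious second-order points for every $\phi\in\mathcal F(\delta,S)$ if and only if $\Gamma^S(\delta)<0$.*

In particular, let $\phi$ be any $C^2$, $L$-smooth, $\mu$-strongly convex loss, and let $M^*$ minimize it over $M\succeq0$. After rescaling $\phi$, the theorem shows that $r>r^*+(K-1)\rho$ suffices, with $\kappa=L/\mu$.

Finally, recovery is stable on the whole range $\delta<\delta^*$.

**Proposition 1.6** (Noise). *Let $\mathcal A$ satisfy $(\delta,r+r^*)$-RIP with $\nu=1$ and $\delta<\delta^*$, and let $b=\mathcal A(M^*)+\xi$. Suppose that $\epsilon_1,\epsilon_2\ge0$ and, for all $V$,*

$$\langle\nabla f_{\mathcal A}(X),V\rangle\le2\epsilon_1\|XV^T+VX^T\|_F,\qquad\nabla^2f_{\mathcal A}(X)[V,V]\ge-4\epsilon_2\|V\|_F^2.$$

*Then*

$$\|XX^T-M^*\|_F\le\frac{\sqrt{r+r^*}\,\|\mathcal A^T(\xi)\|_{\rm op}+\epsilon_1+\sqrt{r^*}\,\epsilon_2}{\delta^*-\delta}.$$

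### 1.2 Related Work

The first RIP guarantees for (P) are due to Bhojanapalli, Neyshabur and Srebro [2] and to Ge, Jin and Zheng [4]. Zhang, Sojoudi and Lavaei [17] found the sharp constant $1/2$ in rank one.

The threshold $1/(1+\sqrt{r^*/r})$ originates in [14]. It has since been extended to strongly convex losses [15], to noise and approximate second-order points [8, 16], and to asymmetric factorizations with nuclear-norm regularization [10]. T. Zhang [18] gives another proof for rank-constrained problems, and McRae [9] treats measurements without RIP. The closest results to ours are [16] and [10]. They prove worst-case sharpness, and error bounds of the form in Proposition 1.6 below the threshold $\bar\delta(r^*)$. That threshold depends on the ground truth only through its rank.

Several ingredients of our proof are borrowed. The gradient bound in Lemma 2.2 goes back to Ha, Liu and Barber [5]. For $S=0$, that lemma is essentially the necessary condition of H. Zhang, Bi and Lavaei [13, Theorem 5], who also show sufficiency when the ground truth is block diagonal with respect to the range of $X$. Our counterexamples are of this kind, and they generalize those of [14, 16].

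The use of Birkhoff's theorem follows Hoffman and Wielandt [6]. Olsson et al. [11] apply a similar reduction to stationary points of rank regularizers. The ratio defining $\rho$ is the effective rank that Bartlett et al. [1] attach to the tails of a spectrum.

## 2 Background: Witnesses of Spurious Points

The argument of [14] bounds the smallest RIP constant of a counterexample by optimizing over both the spurious point and the ground truth. Its regularized Eckart–Young step changes the spectrum of the ground truth, which we must hold fixed. We therefore start from conditions on the gradient.

We work in the setting of Theorem 1.5. Up to a positive factor, (P) is the case $\phi(M)=\|\mathcal A(M-M^*)\|^2/(2\nu)$ and $S=0$. Given $X$, write

$$P=XX^T,\qquad E=P-M^*,\qquad s=\lambda_{\min}(X^TX),\qquad W=\operatorname{range}X+\operatorname{range}M^*.$$

Let $\Pi$ be the orthogonal projector onto $W$, and let $S_W=\Pi S\Pi$. Let $\mathbb S(W)$ be the space of symmetric matrices with range in $W$. Every matrix in $\mathbb S(W)$ has rank at most $r+r^*$.

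**Definition 2.1.** A *$\delta$-witness* is a pair $(X,G)$ with $E\ne0$, $G\in\mathbb S(W)$, and

$$GX=0,\qquad G\succeq-(1+\delta)sI,\qquad\|G-S_W-E\|_F\le\delta\|E\|_F. \tag{2.1}$$

**Lemma 2.2.** *Let $\phi\in\mathcal F(\delta,S)$, and let $X$ be a spurious second-order point of $\phi(XX^T)$. Then $(X,G)$ with $G=\Pi\nabla\phi(P)\Pi$ is a $\delta$-witness.*

Two difficulties remain. The search for a witness is nonconvex, since it ranges over all positions of $X$ relative to the eigenvectors of $M^*$. Also, (2.1) retains only part of the Hessian condition, so it is not evident that it loses nothing.

## 3 Main Ideas of the Proof

### 3.1 Reduction to a matching problem

The matrices $M^*$ and $S_W$ commute, and so do $P$ and $G$. Once their eigenvalues are fixed, the square of the last condition in (2.1) is linear in the doubly stochastic matrix that relates the two eigenbases. It is therefore enough to examine matchings between eigenvectors. The set $T$ in (1.1) records the eigenvectors of $M^*$ that are matched outside the range of $X$.

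**Theorem 3.1** (Matching bound). *If a $\delta$-witness exists, then $\Gamma^S(\delta)\ge0$.*

Each matching can be realized by diagonal matrices, and for these the full Hessian condition can be enforced.

**Proposition 3.2** (Diagonal counterexample). *Let $\Gamma^S(\delta)\ge0$ and $\delta\le\delta'<1$. There is a self-adjoint map $\mathcal H$ on $\mathbb R^{n\times n}$, with eigenvalues in $[1-\delta,1+\delta']$, such that for*

$$\phi(M)=\langle S,M-M^*\rangle+\tfrac12\langle M-M^*,\mathcal H(M-M^*)\rangle,$$

*the function $\phi(XX^T)$ has a spurious second-order point. If $\delta'>\delta$, this point is a local minimum.*

### 3.2 Descent at the threshold

When $\Gamma(\delta)=0$, every inequality behind Theorem 3.1 is tight. This identifies a plane in which rotating $X$ lowers the objective, although the Hessian has no negative direction.

**Lemma 3.3** (Descent by rotation). *If $\mathcal A$ satisfies $(\delta^*,r+r^*)$-RIP, then no spurious second-order point of (P) is a local minimum.*

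### 3.3 Proof of the Main Results

*Proof of Theorem 1.5.* If $\Gamma^S(\delta)<0$, then Lemma 2.2 and Theorem 3.1 exclude spurious second-order points. Otherwise, Proposition 3.2 with $\delta'=\delta$ supplies one. ∎

*Proof of Theorem 1.2.* Take $S=0$. If $\delta<\delta^*$, then $\Gamma(\delta)<0$, and Theorem 1.5 gives the forward implication. The reverse implication holds because $XX^T=M^*$ makes $X$ a global minimum.

If $\delta\ge\delta^*$, apply Proposition 3.2 with $(\delta^*,\delta)$ in place of $(\delta,\delta')$, and set $\mathcal A(M)=\operatorname{vec}(\mathcal H^{1/2}M)$. This map satisfies $(\delta,n)$-RIP, and $f_{\mathcal A}(X)=2\phi(XX^T)$. Both existence claims follow. Lemma 3.3 gives the remaining claim. ∎

Section 5 proves Theorem 3.1 and Lemma 3.3. Section 6 proves the corollaries, Section 7 proves Proposition 3.2, and Appendix A proves Proposition 1.6.

## 4 Preliminaries

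### 4.1 Standard facts and the function $\Gamma$

We write $\langle A,B\rangle=\operatorname{tr}(A^TB)$ and use two classical facts [7].

- *Birkhoff's theorem.* A nonnegative square matrix with all row and column sums equal to one is a convex combination of permutation matrices.
- *Interlacing.* The $j$-th smallest eigenvalue of the compression of a symmetric matrix to a subspace is at least the $j$-th smallest eigenvalue of the matrix.

**Lemma 4.1.** *The maximum defining $\Gamma^S(\delta)$ is attained, and $\Gamma^S_\delta(0,T)<0$ for admissible $T$. The function $\Gamma$ is continuous and strictly increasing on $[0,1)$, and it has a zero in $(0,1)$.*

*Proof.* For admissible $T$ and $\delta\le\delta_0<1$,

$$\Gamma^S_\delta(0,T)=-(1-\delta^2)\sum_{i\in T}\lambda_i^2-\sum_{j\le q_T}\sigma_j^2<0,\qquad\Gamma^S_\delta(s,T)\le\|M^*\|_F^2-(1-\delta_0^2)s^2.$$

So $s$ can be confined to a compact interval, uniformly in $\delta\le\delta_0$. This gives attainment and continuity.

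Every term of (1.1), with its sign, is nondecreasing in $\delta$, and $\delta^2\lambda_i^2$ is strictly increasing. Hence $\Gamma$ is strictly increasing. Every $\Gamma_0(s,T)$ is negative, so $\Gamma(0)<0$. Finally,

$$\Gamma_\delta\big((1-\delta)\lambda_{r^*},\{r^*\}\big)=(1-\delta^2)\lambda_{r^*}^2\big[\delta^2-(r-r^*+1)(1-\delta)^2\big]$$

is positive for $\delta$ near $1$. ∎

### 4.2 Proof of Lemma 2.2

The function $f(X)=\phi(XX^T)$ has $\nabla f(X)=2\nabla\phi(P)X$ and

$$\nabla^2f(X)[V,V]=2\langle\nabla\phi(P),VV^T\rangle+\nabla^2\phi(P)[D_V,D_V],\qquad D_V=XV^T+VX^T. \tag{4.1}$$

Since $\Pi X=X$, the condition $\nabla f(X)=0$ gives $GX=0$.

Let $u\in W$ be a unit vector orthogonal to $\operatorname{range}X$, and let $v$ be a unit vector with $\|Xv\|^2=s$. For $V=uv^T$, the matrix $D_V$ has rank at most $2$ and $\|D_V\|_F^2=2s$. Hence

$$\nabla^2f(X)[V,V]\le2u^T\nabla\phi(P)u+2(1+\delta)s. \tag{4.2}$$

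It follows that $u^TGu\ge-(1+\delta)s$. As $G$ vanishes on $\operatorname{range}X$ and on $W^\perp$, we obtain $G\succeq-(1+\delta)sI$.

Define a self-adjoint map $\mathcal H_W$ on $\mathbb S(W)$ by

$$\langle D,\mathcal H_WD'\rangle=\int_0^1\nabla^2\phi(M^*+tE)[D,D']\,dt.$$

Each $M^*+tE$ is positive semidefinite and lies in $\mathbb S(W)$. So the eigenvalues of $\mathcal H_W$ lie in $[1-\delta,1+\delta]$. The fundamental theorem of calculus gives $G-S_W=\mathcal H_WE$, and the last condition of (2.1) follows. ∎

## 5 Derivation of the Matching Bound

### 5.1 Proof of Theorem 3.1

Let $(X,G)$ be a $\delta$-witness, and let $N=\dim W$.

**Step 1: Nondegeneracy.** By (2.1), together with $GP=0$ and $S_WM^*=0$,

$$0<(1-\delta)\|E\|_F^2\le\langle G-S_W,E\rangle=-\langle G,M^*\rangle-\langle S_W,P\rangle\le-\langle G,M^*\rangle.$$

Thus $G$ is not positive semidefinite, which forces $s>0$ and $\operatorname{rank}X=r$. Also $GM^*\ne0$, so $\operatorname{range}M^*\not\subseteq\operatorname{range}X$.

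**Step 2: Two eigenbases.** Choose an orthonormal basis $u_1,\dots,u_N$ of $W$ with $M^*u_i=\lambda_iu_i$ and $S_Wu_i=\tau_iu_i$. Here $\tau_i=0$ for $i\le r^*$, and $\lambda_i=0$ for $i>r^*$. Order the basis so that $\tau_{r^*+1}\le\dots\le\tau_N$. Interlacing for the subspace $W\cap\ker M^*$ of $\ker M^*$ gives $\tau_{r^*+j}\ge\sigma_j$.

Choose a second orthonormal basis $v_1,\dots,v_N$ of $W$ with $Pv_j=p_jv_j$ and $Gv_j=\gamma_jv_j$, ordered so that

$$p_j\ge p_r=s,\ \ \gamma_j=0\quad(j\le r),\qquad p_j=0,\ \ \gamma_j\ge-(1+\delta)s\quad(j>r).$$

The matrix $B_{ij}=(u_i^Tv_j)^2$ is doubly stochastic. We have $u_i^TEv_j=(p_j-\lambda_i)u_i^Tv_j$ and $u_i^T(G-S_W)v_j=(\gamma_j-\tau_i)u_i^Tv_j$. Therefore

$$0\le\delta^2\|E\|_F^2-\|G-S_W-E\|_F^2=\sum_{i,j}B_{ij}\psi_{ij},$$

where $\psi_{ij}=\delta^2(p_j-\lambda_i)^2-(\gamma_j-\tau_i-p_j+\lambda_i)^2$.

**Step 3: Bounds for each pair.** The constraints on $p_j$ and $\gamma_j$ give

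$$\begin{aligned}
i\le r^*,\ j\le r:&\quad\psi_{ij}=-(1-\delta^2)(p_j-\lambda_i)^2\le-(1-\delta^2)(s-\lambda_i)_+^2,\\
i\le r^*,\ j>r:&\quad\psi_{ij}=\delta^2\lambda_i^2-(\lambda_i+\gamma_j)^2\le\delta^2\lambda_i^2-\big(\lambda_i-(1+\delta)s\big)_+^2,\\
i>r^*,\ j\le r:&\quad\psi_{ij}=\delta^2p_j^2-(p_j+\tau_i)^2\le-(1-\delta^2)s^2-2s\tau_i-\tau_i^2,\\
i>r^*,\ j>r:&\quad\psi_{ij}=-(\gamma_j-\tau_i)^2\le0.
\end{aligned}\tag{5.1}$$

**Step 4: Matchings.** By Birkhoff's theorem, $B$ is a convex combination of permutations $\pi$ with weights $w_\pi>0$. Let $T_\pi=\{i\le r^*:\pi(i)>r\}$, so that $|T_\pi|\le N-r\le n-r$.

Exactly $r-(r^*-|T_\pi|)=q_{T_\pi}$ indices $i>r^*$ have $\pi(i)\le r$. Their values $\tau_i$, in increasing order, are at least $\sigma_1,\dots,\sigma_{q_{T_\pi}}$ respectively. Summing (5.1) gives

$$0\le\sum_\pi w_\pi\sum_i\psi_{i,\pi(i)}\le\sum_\pi w_\pi\,\Gamma^S_\delta(s,T_\pi). \tag{5.2}$$

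The terms with $T_\pi=\emptyset$ are nonpositive, by the formula for $\Gamma^S_\delta$. By Step 1, $B_{ij}>0$ for some $i\le r^*$ and $j>r$, so at least one $T_\pi$ is nonempty. Hence some nonempty $T_\pi$ has $\Gamma^S_\delta(s,T_\pi)\ge0$. This set is admissible. ∎

### 5.2 Proof of Lemma 3.3

Here $S=0$ and $\delta=\delta^*$. Let $X$ be a spurious second-order point, take $G$ from Lemma 2.2, and keep the notation above.

Since $\Gamma(\delta)=0$, every term on the right of (5.2) is nonpositive. So all of them vanish, and (5.1) is tight whenever $B_{ij}>0$. Recalling that $\lambda_i=0$ for $i>r^*$, we find that $B_{ij}>0$ implies

$$(p_j-\lambda_i)^2=(s-\lambda_i)_+^2\ \ \text{if }j\le r,\qquad(\lambda_i+\gamma_j)^2=\big(\lambda_i-(1+\delta)s\big)_+^2\ \ \text{if }j>r. \tag{5.3}$$

Put $x=v_r$. As $p_r=s$, (5.3) shows that $B_{ir}>0$ implies $\lambda_i\le s$. Thus $x^TM^*x=\sum_iB_{ir}\lambda_i\le s$.

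Next, fix $\pi$ with $T=T_\pi\ne\emptyset$. The $C^1$ function $\Gamma_\delta(\cdot,T)$ is maximized at $s>0$, so its derivative vanishes there:

$$(1+\delta)\sum_{i\in T}\big(\lambda_i-(1+\delta)s\big)_+=(1-\delta^2)\Big[q_Ts+\sum_{i\in T^c}(s-\lambda_i)_+\Big]>0.$$

Choose $i\in T$ with $\lambda_i>(1+\delta)s$, and put $j=\pi(i)$ and $y=v_j$. From (5.3) and $\gamma_j\ge-(1+\delta)s$, we get $\gamma_j=-(1+\delta)s$. Then (5.3) shows that $B_{i'j}>0$ implies $\lambda_{i'}\ge(1+\delta)s$. Hence

$$y^TM^*y\ge(1+\delta)s>x^TM^*x. \tag{5.4}$$

Replace $y$ by $-y$ if necessary, so that $x^TM^*y\ge0$.

Let $R_\theta$ be the rotation that sends $x$ to $x_\theta=x\cos\theta+y\sin\theta$ and fixes $\{x,y\}^\perp$. Replacing $X$ by $R_\theta X$ changes $P$ by $\Delta=s(x_\theta x_\theta^T-xx^T)\in\mathbb S(W)$. Direct calculation gives

$$\langle G,\Delta\rangle=-(1+\delta)s^2\sin^2\theta,\qquad\langle P,\Delta\rangle=-s^2\sin^2\theta,\qquad\|\Delta\|_F^2=2s^2\sin^2\theta.$$

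Let $\mathcal L=(1+\delta)\mathcal I-\mathcal H_W\succeq0$, where $\mathcal I$ is the identity map. Since $\phi$ is quadratic,

$$\phi(P+\Delta)-\phi(P)=\langle G,\Delta\rangle+\tfrac12\langle\Delta,\mathcal H_W\Delta\rangle=-\tfrac12\langle\Delta,\mathcal L\Delta\rangle.$$

Moreover, $\mathcal LE=(1+\delta)(P-M^*)-G$. Therefore

$$\langle E,\mathcal L\Delta\rangle=-(1+\delta)\langle M^*,\Delta\rangle=-(1+\delta)s\big[(y^TM^*y-x^TM^*x)\sin^2\theta+x^TM^*y\sin2\theta\big].$$

By (5.4), this is nonzero for $0<\theta<\pi/2$. So $\mathcal L\Delta\ne0$, and hence $\langle\Delta,\mathcal L\Delta\rangle>0$. Thus $f_{\mathcal A}(R_\theta X)<f_{\mathcal A}(X)$ for arbitrarily small $\theta>0$. ∎

## 6 Estimates of the Threshold

Let $0<\delta<1$. For $s=1/t>0$, formula (1.1) becomes

$$\frac{\Gamma_\delta(s,T)}{(1-\delta^2)s^2}=\Phi(t,T)-r,\qquad\Phi(t,T)=\sum_{i\in T}g(t\lambda_i)+\sum_{i\in T^c}h(t\lambda_i). \tag{6.1}$$

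Thus $\delta\ge\delta^*$ if and only if $\Phi(t,T)\ge r$ for some $t>0$ and admissible $T$. Note that $0\le h\le1$ on $[0,\infty)$. Also $K=\delta^2/(1-\delta)^2$, so $\delta=\bar\delta(k)$ is equivalent to $r^*+(K-1)k=r$.

**Lemma 6.1.** *For $x\ge0$ and $y=(1-\delta)x$,*

$$K\big[1-(y-1)^2/\delta^2\big]\le g(x)\le K(2y-y^2).$$

*Proof.* Dropping the positive part in the definition of $g$ gives

$$g(x)\ge(\kappa-x)(x-1)=K\big[1-(y-1)^2/\delta^2\big],$$

with equality for $x\ge1+\delta$. In that range the upper bound follows from $\delta<1$. For $x\le1+\delta$, we have $y\le1-\delta^2$, so $g(x)=Ky^2/(1-\delta^2)\le Ky\le K(2y-y^2)$. ∎

For nonempty $T$, define

$$\rho_T=\max_{t>0}\sum_{i\in T}(2t\lambda_i-t^2\lambda_i^2)=\frac{(\sum_{i\in T}\lambda_i)^2}{\sum_{i\in T}\lambda_i^2}\le|T|.$$

Lemma 6.1 yields

$$\Phi(t,T)\le K\rho_T+r^*-|T|\le r^*+(K-1)\rho_T. \tag{6.2}$$

Maximizing $\rho_T$ over $T$ gives

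$$\rho=\max_{t>0}\sum_{i=1}^{r^*}(2t\lambda_i-t^2\lambda_i^2)_+. \tag{6.3}$$

### 6.1 Proof of Corollary 1.3

At $\delta=\delta^*$, some $t$ and admissible $T$ have $\Phi(t,T)=r$. By (6.2), $\delta^*\ge\bar\delta(\rho_T)$. Since $\rho_T\le\min\{\rho,n-r\}$ and $\bar\delta$ is nonincreasing, the lower bound in part 1 follows.

Suppose that the $k$ smallest $\lambda_i$ are equal, with $k\le n-r$. Let $T$ index them, and take $t=1/((1-\delta)\lambda_{r^*})$. Then $g(t\lambda_i)=K$ on $T$ and $h(t\lambda_i)=1$ on $T^c$. Hence $\Phi(t,T)=r^*+(K-1)k$, so $\delta^*\le\bar\delta(k)$. The case $k=1$ completes part 1. The case of equal eigenvalues and $k=\min\{r^*,n-r\}$, together with part 1, proves part 2.

For part 3, take $\delta=\bar\delta(1)$, so that $K=q\ge1$ and $\kappa=1+2\sqrt q$. We always have $g(x)\le Kx^2/\kappa$, and $g(x)\le0$ for $x\ge\kappa$. So $g(x)>1$ requires $\sqrt{\kappa/K}<x<\kappa$.

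By hypothesis, consecutive eigenvalues have ratio at least $\sqrt{\kappa K}$. At most one $t\lambda_i$ therefore lies in this interval. As $g\le K$, we obtain $\Phi(t,T)\le K+r^*-1=r$ for all $t$ and $T$. Thus $\Gamma(\delta)\le0$, and $\delta^*\ge\bar\delta(1)$. ∎

### 6.2 Proof of Corollary 1.4

The sum defining $R_\delta$ is continuous, tends to $0$ as $t\to0$, and equals $r^*$ for large $t$. So its maximum is attained, and $R_\delta\ge r^*$. Also, $R_\delta$ is the maximum of $\Phi(t,T)$ over all $t$ and all $T$, including $T=\emptyset$.

Let $n\ge r+r^*$, so that every nonempty $T$ is admissible. If $r>r^*$, then $\Phi(t,\emptyset)\le r^*<r$, and the equivalence follows from (6.1). If $r=r^*$, both sides are false, because $\delta^*=1/2$.

Since $K\ge1$, the upper bound on $R_\delta$ follows from (6.2).

For the lower bound, let $\ell$ be the largest number of the $\lambda_i$ in any interval $(a,2a]$. Group the values $t\lambda_i$ in (6.3) into the intervals $(1,2]$ and $(2^{-j-1},2^{-j}]$ for $j\ge0$. This gives

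$$\rho\le\ell\Big[1+\sum_{j\ge0}(2^{1-j}-4^{-j})\Big]=\tfrac{11}3\,\ell.$$

Choose $t$ so that $\ell$ of the values $(1-\delta)t\lambda_i$ lie in $(2/3,4/3]$. For each of these, Lemma 6.1 and $\delta\ge1/2$ give $g(t\lambda_i)\ge5K/9$. Hence $R_\delta\ge5K\ell/9\ge K\rho/7$. Together with $R_\delta\ge r^*$, this proves the lower bound.

Finally, let $t_0$ attain (6.3), and evaluate the sum defining $R_\delta$ at $t=t_0/(1-\delta)$. By Lemma 6.1,

$$R_\delta/K\ge\sum_i\big(1-(t_0\lambda_i-1)^2/\delta^2\big)_+\longrightarrow\rho\qquad(\delta\to1).$$

The upper bound on $R_\delta$ gives the matching upper limit. ∎

## 7 Construction of the Counterexamples

We now prove Proposition 3.2. By Lemma 4.1, there are $s>0$ and an admissible $T$ with $\Gamma^S_\delta(s,T)\ge0$. Work in an orthonormal basis in which

$$M^*=\operatorname{diag}(\lambda_1,\dots,\lambda_{r^*},0,\dots,0),\qquad S=\operatorname{diag}(0,\dots,0,\sigma_1,\dots,\sigma_{n-r^*}).$$

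Note that $r^*+q_T=r+|T|\le n$. Define diagonal matrices $P$ and $G$ as follows.

| Index | $P_{ii}$ | $G_{ii}$ |
|---|---|---|
| $i\in T$ | $0$ | $-\min\{\lambda_i,(1+\delta)s\}$ |
| $i\in T^c$ | $\max\{\lambda_i,s\}$ | $0$ |
| $r^*<i\le r^*+q_T$ | $s$ | $0$ |
| $i>r^*+q_T$ | $0$ | $\sigma_{i-r^*}$ |

Exactly $r$ entries of $P$ are nonzero, and each is at least $s$. Write $P=XX^T$ with $X\in\mathbb R^{n\times r}$. Then $X^TX\succeq sI$, $GX=0$ and $G\succeq-(1+\delta)sI$. Also $E=P-M^*\ne0$, because $T\ne\emptyset$.

**The operator.** Put $D=G-S-E$. Summing over the diagonal gives

$$\delta^2\|E\|_F^2-\|D\|_F^2=\Gamma^S_\delta(s,T)\ge0.$$

Hence there is a self-adjoint map $\mathcal C$ on diagonal matrices with $\mathcal CE=D$ and norm at most $\delta$. If $D=0$, take $\mathcal C=0$. Otherwise, take $\|D\|_F/\|E\|_F$ times a reflection that sends $E/\|E\|_F$ to $D/\|D\|_F$.

Let $\mathcal H=\mathcal I+\mathcal C$ on diagonal matrices, and let $\mathcal H=(1+\delta')\mathcal I$ on matrices with zero diagonal. Its eigenvalues lie in $[1-\delta,1+\delta']$. We have $\nabla\phi(P)=S+\mathcal HE=G$, so $f(X)=\phi(XX^T)$ has zero gradient at $X$.

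**The Hessian.** Split $V=V_1+V_2$, where the columns of $V_1$ lie in $\operatorname{range}X$ and those of $V_2$ are orthogonal to it. The range of $X$ is a coordinate subspace. So $D_{V_2}$ has zero diagonal and is orthogonal to $D_{V_1}$. Moreover,

$$\|D_{V_2}\|_F^2=2\|XV_2^T\|_F^2\ge2s\|V_2\|_F^2,\qquad\langle G,VV^T\rangle=\langle G,V_2V_2^T\rangle\ge-(1+\delta)s\|V_2\|_F^2.$$

Since $\mathcal HD_{V_2}=(1+\delta')D_{V_2}$, formula (4.1) gives

$$\nabla^2f(X)[V,V]\ge(1-\delta)\|D_{V_1}\|_F^2+2(\delta'-\delta)s\|V_2\|_F^2\ge0.$$

Thus $X$ is a spurious second-order point.

**Local minimality.** Let $\delta'>\delta$. If the Hessian form vanishes at $V$, then $V_2=0$ and $D_{V_1}=0$. This means $V=X\Omega$ with $\Omega$ skew-symmetric. If $X^TV$ is also symmetric, then $\|V\|_F^2=\langle\Omega,X^TV\rangle=0$.

The Hessian is therefore positive definite on $\mathcal V=\{V:X^TV\text{ is symmetric}\}$, and $X$ is a strict local minimum of $f$ on $X+\mathcal V$.

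For $Y$ near $X$, let $Q$ be an orthogonal matrix minimizing $\|YQ-X\|_F$. First-order optimality of $Q$ makes $X^TYQ$ symmetric, so $YQ\in X+\mathcal V$. Also $\|YQ-X\|_F\le\|Y-X\|_F$. Hence $f(Y)=f(YQ)\ge f(X)$. ∎

## 8 Concluding Remarks

A spurious point has one relevant scale, $s=\lambda_{\min}(X^TX)$. In the formula for $R_\delta$, eigenvalues near $s/(1-\delta)$ cost about $K$ columns each, while much larger or much smaller ones cost at most one. The worst-case bound $r>Kr^*$ charges every eigenvalue the full price, which is correct only when they all coincide.

We have kept the RIP order at $r+r^*$. McRae and Zhang [10] show, for the asymmetric problem, that this order cannot be lowered in general. As in [14], a larger search rank therefore helps only if the RIP constant grows slowly enough with the order. Our thresholds are also worst-case over operators, so a particular operator may have a benign landscape well above $\delta^*$.

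## A Proof of Proposition 1.6

Use the notation of Section 2 with $S=0$, and assume $E\ne0$. Let $\widehat G$ be the gradient of $\frac12\|\mathcal A(M)-b\|^2$ at $P$, taken over symmetric matrices. Let $\Pi_\perp$ be the orthogonal projector onto $(\operatorname{range}X)^\perp$. Then $\Pi_0=\Pi\Pi_\perp$ is an orthogonal projector of rank at most $r^*$.

Every $D\in\mathbb S(W)$ satisfies $|\langle\xi,\mathcal A(D)\rangle|\le\sqrt{r+r^*}\,\|\mathcal A^T(\xi)\|_{\rm op}\|D\|_F$. As in Section 4.2, RIP on $\mathbb S(W)$ then gives

$$\|\Pi\widehat G\Pi-E\|_F\le\delta\|E\|_F+\sqrt{r+r^*}\,\|\mathcal A^T(\xi)\|_{\rm op}.$$

The matrix $C=\widehat G-\Pi_\perp\widehat G\Pi_\perp$ satisfies $\Pi_\perp C\Pi_\perp=0$, so it equals $XV^T+VX^T$ for some $V$. For this $V$,

$$\langle\nabla f_{\mathcal A}(X),V\rangle=2\langle\widehat G,C\rangle=2\|C\|_F^2.$$

Hence $\|\Pi\widehat G\Pi-\Pi_0\widehat G\Pi_0\|_F\le\|C\|_F\le\epsilon_1$.

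Inequality (4.2) does not use stationarity. Applied to $f_{\mathcal A}/2$, it gives $\Pi_0\widehat G\Pi_0\succeq-((1+\delta)s+\epsilon_2)\Pi_0$.

Put $G=\Pi_0\widehat G\Pi_0+\epsilon_2\Pi_0$, and let $\eta$ be the numerator in the proposition. We have shown that

$$GX=0,\qquad G\succeq-(1+\delta)sI,\qquad\|G-E\|_F\le\delta\|E\|_F+\eta.$$

Let $\delta'=\delta+\eta/\|E\|_F$. If $\delta'<\delta^*$, then $(X,G)$ is a $\delta'$-witness with $\Gamma(\delta')<0$, contrary to Theorem 3.1. So $\delta'\ge\delta^*$, which is the claimed bound. ∎
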